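\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hc}{\mathcal{H}}
\begin{document}

\begin{center}
{\Large \textbf{The smallest attainable error of variable selection in spatial regression without a mixing rate}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We consider multivariate linear regression on a grid of $\Z^d$. The covariates are stationary and ergodic, the errors are stationary and independent of them, both are square integrable, and least squares is consistent at an unknown rate. Among the selection rules that are consistent under bounded errors of finite range, the smallest worst-case asymptotic error probability is an explicit rational number $\kappa$, determined by the covariance function of the covariates. It vanishes unless a complex combination of the covariates is a periodically modulated plane wave. The criterion used by Ebende Penda, Bouka and Nkiet attains it once the penalty is computed from shifted residuals. For one response and one covariate which is a trigonometric polynomial, we also prove that almost surely consistent selection is possible if and only if two of its frequencies have irrational sum and irrational difference.

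\section{Introduction}
\noindent Consistent methods of variable selection, from BIC \cite{schwarz} onwards, use a penalty which dominates the estimation error and still tends to zero. They therefore rely on a rate of convergence, which for dependent data comes from a covariance model or a weak dependence condition; see \cite{wang}, \cite{chu} for spatial data and \cite{ing} for time series. In this line, Ebende Penda, Bouka and Nkiet \cite{ebn} studied the criterion of \cite{mbina} on a grid, assuming eighth moments, isotropy and a strong mixing rate $O(t^{-\theta})$ with $\theta>4d$. Their estimated criterion converges under ergodicity alone, so one may ask whether selection needs a rate at all. The literature points both ways. Many testing problems have no consistent solution over ergodic processes (\cite{ow}, \cite{ryabko10}), including the testing of independence (\cite{ryabko17}, \cite{yao2}; see also \cite{yz}). On the other hand, shift tests of independence, which go back to \cite{ls}, keep their level under stationarity alone (\cite{harris}, \cite{ys}). These tests work at a fixed level and have no nuisance regressors. Their extension to spatial regression in \cite{wi} is justified under a mixing rate and compactly supported covariances.

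In this paper we determine how far the consistency theorem of \cite{ebn} can be extended. We keep stationarity, second moments, ergodicity of the covariates and their independence from the errors, and we assume only that least squares converges. We define an index $\kappa\in[0,1]$ of the covariates and give a procedure whose asymptotic error probability is at most $\kappa$. We then show that no rule which is consistent under bounded errors of finite range does better, even if the errors are known to be bounded and mixing, at an unknown rate, in the sense of \cite{tran}. The index is $0$ for covariates whose correlations tend to zero, however slowly. It is $1/m$ for the indicator of every $m$-th row ($m\geqslant3$), and $1$ for a sine and a cosine of the same frequency. Finally we ask whether consistency can be made almost sure. The two notions can differ for families of ergodic processes, as was shown in \cite{yao1} (see \cite{nobel} for the question). We locate this gap exactly for one response and one trigonometric covariate. The answer rests on the facts that a Brownian path hits lines while the range of a martingale has no area.

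Section \ref{model} presents the model and the index, and Section \ref{proc} the procedure. Assumptions and results are stated in Section \ref{res} and illustrated in Section \ref{ex}. Section \ref{proofs} contains the proofs.

\section{Model and recurrence index}\label{model}
\noindent Let $d\geqslant2$ and $p,q\geqslant 1$ be fixed. On $\I_n=\{1,\dots,n\}^d$ we observe $X_\bi\in\R^p$ and
\begin{equation}\label{mod}
Y_\bi=BX_\bi+\varepsilon_\bi\in\R^q,
\end{equation}
where $X$ and $\varepsilon$ are independent, strictly stationary, centered and square integrable fields on $\Z^d$. The target is the set $I_1\subset I=\{1,\dots,p\}$ of indices of the nonzero columns of $B$; it may be empty or equal to $I$. A \emph{rule} is a sequence $\widetilde I_n$ of subsets of $I$, each a measurable function of the sample on $\I_n$. It is \emph{consistent} if $P(\widetilde I_n=I_1)\to1$, and \emph{strongly consistent} if almost surely $\widetilde I_n=I_1$ for all large $n$. In our impossibility results the rule may depend on the law of $X$.

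We write $\|\cdot\|$ for Euclidean and Frobenius norms, $|\bh|$ for the maximum norm, and $\iota=\sqrt{-1}$. Put $C(\bh)=\E(X_\bo X_\bh^\top)$, $V_1=C(\bo)$, assumed invertible, and $V_{12}=\E(X_\bo Y_\bo^\top)$. For $K\subset I$, let $A_K$ be the coordinate projection onto $\R^K$ and $\Pi_K=A_K^\top(A_KV_1A_K^\top)^{-1}A_K$, with $\Pi_\emptyset=0$. The criterion of \cite{mbina} and \cite{ebn} is
\begin{equation}\label{crit}
\xi_K=\|V_{12}-V_1\Pi_KV_{12}\|=\|V_1(\mathrm{Id}-\Pi_KV_1)B^\top\|.
\end{equation}
Since $\Pi_KV_1$ is a projection onto the vectors supported by $K$, we have $\xi_K=0$ if and only if $I_1\subset K$.

Let $T^\bs$ be the shift, acting isometrically on the real square integrable functions of $X$, with $T^\bs X_\bi=X_{\bi+\bs}$. Let $L=\{v^\top X_\bo:v\in\R^p\}$. Call a subspace of $L$ \emph{periodic} if, for some $m\geqslant1$, it is invariant under all $T^\bs$ with $\bs\in m\Z^d$. A sum of periodic subspaces is periodic, so there is a largest one, $L_0$. With $m$ a period of $L_0$, the \emph{recurrence index} is
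\begin{equation}\label{kappa}
\kappa=\max_{y\neq0}\ m^{-d}\,\#\{\bs\in\I_m:\ T^\bs y\in L_0\}.
\end{equation}
It does not depend on the choice of $m$, and it is determined by $C$. Clearly $\kappa>0$ if and only if $L_0\neq\{0\}$. Commuting isometries of a finite-dimensional space have a common complex eigenvector. Hence $\kappa>0$ if and only if there are $v\in\mathbb{C}^p\setminus\{0\}$, $m\geqslant1$ and $\omega\in\R^d$ such that
\begin{equation}\label{bloch}
v^\top X_{\bi+\bs}=e^{\iota\omega\cdot\bs}\,v^\top X_\bi\qquad(\bi\in\Z^d,\ \bs\in m\Z^d).
\end{equation}

\section{The variable selection procedure}\label{proc}
\subsection{Estimation of the criterion and of the permutation}
\noindent Let $\widehat V_1$ and $\widehat V_{12}$ be the centered empirical covariance matrices on $\I_n$. Substituting them in the first expression in \eqref{crit} gives $\widehat\xi_K$, and the least squares estimator is $\widehat B^\top=\widehat V_1^{-1}\widehat V_{12}$. The output is arbitrary when $\widehat V_1$ is singular. Let $\widehat\tau$ be the permutation which sorts the $\widehat\xi_{I\setminus\{j\}}$ in decreasing order, ties being broken by the index. Put $\widehat J_i=\{\widehat\tau(1),\dots,\widehat\tau(i)\}$ for $0\leqslant i\leqslant p$.

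\subsection{Estimation of the noise level}
\noindent Let $\ell_n=\lfloor\sqrt n\rfloor$ and $\mathcal{J}_n=\{\ell_n+1,\dots,n-\ell_n\}^d$. We correlate the covariates with shifted residuals:
\[
\Delta_n=\sum_{|\bh|\leqslant\ell_n}2^{-|\bh|}\,\Big\|n^{-d}\sum_{\bi\in\mathcal{J}_n}X_\bi\,(Y_{\bi+\bh}-\widehat BX_{\bi+\bh})^\top\Big\|.
\]

\subsection{Estimation of the dimension}
\noindent Fix $0<\beta<1/2$ and put $\lambda_n=(\Delta_n+n^{-d/2})^{2\beta}$. Let $\widehat s$ be the smallest minimizer of
\[
\widehat\xi_{\widehat J_i}+i\,\lambda_n,\qquad 0\leqslant i\leqslant p.
\]
The selected set is $\widehat I_n=\widehat J_{\widehat s}$.

\begin{remark}\rm
The penalty in \cite{ebn} is $g(\widehat\tau(i))n^{-d\beta}$ with $g$ strictly increasing, so it depends on the label $\widehat\tau(i)$ rather than on the rank $i$. With that penalty the output is never $\{2,\dots,p\}$. Indeed this output requires $\widehat\tau(p)=1$, and then $i=p$ is the only minimizer because $\widehat\xi_I=0$. The consistency theorem of \cite{ebn} should therefore be read with $g(i)$.
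\end{remark}

\section{Consistency results and lower bounds}\label{res}
\subsection{Assumptions}
\begin{assumption}\label{a1}
The field $X$ is strictly stationary, ergodic, centered and square integrable, and $V_1$ is invertible.
\end{assumption}
\begin{assumption}\label{a2}
The field $\varepsilon$ is strictly stationary, centered, square integrable and independent of $X$, and $n^{-d}\sum_{\bi\in\I_n}X_\bi\varepsilon_\bi^\top\to0$ in probability.
\end{assumption}
\begin{remark}\label{rem}\rm
The last condition says that least squares is consistent. It holds if $(X,\varepsilon)$ is ergodic. It also holds if $\E\langle\varepsilon_\bo,\varepsilon_\bh\rangle\to0$ as $|\bh|\to\infty$, since
\begin{equation}\label{var}
\E\Big\|\sum_{\bi\in\I_n}X_\bi\varepsilon_\bi^\top\Big\|^2=\sum_{\bi,\bj\in\I_n}\E\langle X_\bi,X_\bj\rangle\,\E\langle\varepsilon_\bi,\varepsilon_\bj\rangle .
\end{equation}
By the ergodic theorem, the convergence in Assumption \ref{a2} is also almost sure and in $L^1$.
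\end{remark}

\subsection{Results}
\noindent The first result says that $\Delta_n$ bounds the unknown estimation error, outside an event of probability about $\kappa$.

\begin{proposition}\label{prop}
Under Assumptions \ref{a1} and \ref{a2}, $\Delta_n\to0$ in probability. For every $\eta>0$ there is a constant $c$, depending only on $\eta$, $q$ and the function $C$, such that
\[
\limsup_{n\to\infty}P\big(\|\widehat B-B\|>c\,\Delta_n\big)\leqslant\kappa+\eta .
\]
\end{proposition}

\begin{theorem}\label{upper}
Under Assumptions \ref{a1} and \ref{a2}, for every $B$,
\[
P(\widehat I_n\supset I_1)\to1\quad\textrm{and}\quad\limsup_{n\to\infty}P(\widehat I_n\neq I_1)\leqslant\kappa .
\]
If moreover $\sum_\bh|\E\langle\varepsilon_\bo,\varepsilon_\bh\rangle|<\infty$, then $\widehat I_n$ is consistent whatever the value of $\kappa$.
\end{theorem}

\noindent A field has \emph{finite range} if its restrictions to any two sets farther apart than some fixed distance are independent. Given the law of $X$, call a rule \emph{regular} if it is consistent for every $B$ and every bounded error field of finite range satisfying Assumption \ref{a2}. By Theorem \ref{upper}, $\widehat I_n$ is regular.

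\begin{theorem}\label{lower}
Let Assumption \ref{a1} hold and let $\widetilde I_n$ be a regular rule. Let $B$ be a matrix whose relevant variables have coefficient zero in every element of $L_0$, for instance $B=0$. Then there is a bounded error field satisfying Assumption \ref{a2} for which
\[
\limsup_{n\to\infty}P(\widetilde I_n\neq I_1)\geqslant\kappa .
\]
Its strong mixing coefficients between disjoint finite sets satisfy
\begin{equation}\label{mix}
\alpha(S,S')\leqslant\min(\#S,\#S')\,\varphi(\mathrm{dist}(S,S'))
\end{equation}
for some function $\varphi$ decreasing to $0$.
\end{theorem}

\noindent Condition \eqref{mix} is that of \cite{tran}, without a rate. The condition in \cite{ebn} is stronger, since it has no cardinality factor. The two theorems give:

\begin{corollary}
Under Assumption \ref{a1},
\[
\min_{\widetilde I_n\ \mathrm{regular}}\ \sup_{B,\,\varepsilon}\ \limsup_{n\to\infty}P(\widetilde I_n\neq I_1)=\kappa,
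\]
where $\varepsilon$ ranges over the fields satisfying Assumption \ref{a2}. A rule consistent for all such $B$ and $\varepsilon$ exists if and only if \eqref{bloch} has no solution, and $\widehat I_n$ is then such a rule.
\end{corollary}

\noindent We turn to strong consistency. A frequency $\omega\in(\R/2\pi\Z)^d$ is called \emph{rational} if it lies in $2\pi\mathbb{Q}^d$, and \emph{irrational} otherwise.

\begin{theorem}\label{strong}
Let $p=q=1$ and let $X$ satisfy Assumption \ref{a1}. Suppose that $X_\bi=\sum_{\omega\in\Omega}Z_\omega e^{\iota\omega\cdot\bi}$, where $\Omega$ is a finite nonrandom set and no $Z_\omega$ is almost surely zero. Over all $B$ and all errors satisfying Assumption \ref{a2}, the following holds.
\begin{itemize}
\item[$(i)$] If all frequencies are rational, no rule is consistent.
\item[$(ii)$] If some frequency is irrational, but $\omega+\omega'$ or $\omega-\omega'$ is rational for all $\omega,\omega'\in\Omega$, then $\widehat I_n$ is consistent and no rule is strongly consistent.
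\item[$(iii)$] If $\omega_1+\omega_2$ and $\omega_1-\omega_2$ are both irrational for some $\omega_1,\omega_2\in\Omega$, there is a strongly consistent rule, depending on the law of $X$.
\end{itemize}
\end{theorem}

\noindent We do not characterize strong consistency for general covariates.

\section{Examples}\label{ex}
\subsection{Values of the index}
\noindent If $C(\bh)\to0$, then \eqref{bloch} is impossible and $\kappa=0$. So $\widehat I_n$ is consistent in the setting of \cite{ebn} with no mixing rate, no isotropy and two moments instead of eight.

Let the first covariate be $\one_{\{i_1\equiv H\ \mathrm{mod}\ m\}}-1/m$, with $H$ uniform modulo $m$, and let the others be independent white noises. Then $L_0$ is spanned by the first covariate, so $\kappa=1/m$ for $m\geqslant3$ and $\kappa=1$ for $m=2$.

Let $\vartheta_\bi=\omega\cdot\bi+\vartheta_\bo$, with $\omega$ irrational and $\vartheta_\bo$ uniform on $[0,2\pi]$. The pair $(\cos\vartheta_\bi,\sin\vartheta_\bi)$ has $\kappa=1$. The single covariate $\cos\vartheta_\bi$ allows consistent selection, but not strongly consistent selection. The single covariate $\cos\vartheta_\bi+\cos2\vartheta_\bi$ allows both.

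\subsection{Deterministic penalties}
\noindent No deterministic sequence $\lambda_n\to0$ can replace ours, even when $\kappa=0$. Take $p=q=1$ and $B=0$, so that the procedure errs when $|\widehat V_{12}|>\lambda_n$. Let $W_\bi=\pm(-1)^{i_1}$, with one fair sign for the whole field. Let $X$ and $\varepsilon$ be independent copies of $\sum_{k\geqslant1}3^{-k}W^{[R_k]}$, where the $W^{[R_k]}$ are independent fields given by Lemma \ref{patch} below. The pair $(X,\varepsilon)$ is a uniform limit of fields of finite range, so both assumptions hold and $\kappa=0$.

Suppose $R_1,\dots,R_{k-1}$ are chosen. If the fields of index at least $k$ were independent copies of $W$, then $|\widehat V_{12}|$ would converge to a limit at least $9^{-k}/4$. Choose $n_k>n_{k-1}$ at which it would exceed $\lambda_{n_k}$ with probability at least $1-2^{-k}$, and put $R_k=2^kdn_k$. By Lemma \ref{patch}, the true error probability at $n_k$ is at least $1-3\cdot2^{-k}$.

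\section{Proofs}\label{proofs}
\subsection{Proof of Proposition \ref{prop}}
\noindent Put $u_n=(\widehat B-B)^\top$, which tends to $0$ in probability, and for $\bh\in\Z^d$,
\[
D_n(\bh)=n^{-d}\sum_{\bi\in\mathcal{J}_n}X_\bi\varepsilon_{\bi+\bh}^\top,\qquad C_n(\bh)=n^{-d}\sum_{\bi\in\mathcal{J}_n}X_\bi X_{\bi+\bh}^\top .
\]
Then $\Delta_n=\sum_{|\bh|\leqslant\ell_n}2^{-|\bh|}\|D_n(\bh)-C_n(\bh)u_n\|$. Shifting $\varepsilon$ alone preserves the law of $(X,\varepsilon)$, so $\bh\mapsto D_n(\bh)$ is strictly stationary. In particular $\E\|D_n(\bh)\|=\E\|D_n(\bo)\|\to0$. Since $\E\|C_n(\bh)\|\leqslant\E\|X_\bo\|^2$, we get $\Delta_n\to0$ in probability.

For the second claim we follow the principle of \cite{harris}: by stationarity, an event which can occur at only a few sites is unlikely at the origin.

\medskip

\noindent\textit{Step 1.} Let $N_M=\max_{y\neq0}\#\{\bs\in\I_M:T^\bs y\in L\}$. We show that
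\begin{equation}\label{count}
\limsup_{M\to\infty}M^{-d}N_M\leqslant\kappa .
\end{equation}
At most $\kappa(M+m)^d$ sites of $\I_M$ satisfy $T^\bs y\in L_0$. Call a subspace $F\subset L$ \emph{frequent} if, for some $\delta>0$ and infinitely many $M$, there is a $y$ for which $S=\{\bs\in\I_M:T^\bs y\in F\setminus L_0\}$ has at least $\delta M^d$ elements. It suffices to show that no subspace is frequent.

Otherwise, take a frequent $F$ of least dimension, a coordinate vector $\mathbf{e}$ and an integer $r\geqslant4/\delta$. Consider the $\bs\in S$ such that none of $\bs+\mathbf{e},\dots,\bs+r\mathbf{e}$ is in $S$. For $M\geqslant r$ there are at most $M^{d-1}(M/r+1)\leqslant\delta M^d/2$ of them. So, for some $1\leqslant k\leqslant r$ and infinitely many $M$, at least $\delta M^d/(2r)$ sites satisfy $\bs\in S$ and $\bs+k\mathbf{e}\in S$. At these sites $T^\bs y\in(F\cap T^{-k\mathbf{e}}F)\setminus L_0$. By minimality, $F=T^{-k\mathbf{e}}F$. This holds in each coordinate direction, so $F$ is periodic. Hence $F\subset L_0$, a contradiction.

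\medskip

\noindent\textit{Step 2.} Given an array $D$ of $p\times q$ matrices indexed by $\Z^d$, call a site $\bs$ \emph{$r$-aligned} if some matrix $u_\bs$ satisfies
\[
\max_{|\bh|\leqslant r}\|D(\bs+\bh)-C(\bh)u_\bs\|<\|u_\bs\|/r .
\]
We claim that for each $M$ there is an $r$ such that no array has more than $N_M$ $r$-aligned sites in $\I_M$.

If not, a fixed set $S\subset\I_M$ with $\#S>N_M$ consists of $r$-aligned sites of some array, for infinitely many $r$. Rescale each array so that $\max_{\bs\in S}\|u_\bs\|=1$, and let the $u_\bs$ converge along a subsequence. In the limit, for every $\bj\in\Z^d$, the matrix
\[
C(\bj-\bs)u_\bs=\E\big(X_{-\bj}\,(u_\bs^\top X_{-\bs})^\top\big)
\]
does not depend on $\bs\in S$. The differences of the random vectors $u_\bs^\top X_{-\bs}$ are thus orthogonal to all the $X_{-\bj}$, hence zero. Their common value is nonzero because $V_1$ is invertible. A nonzero coordinate $y$ of it satisfies $T^\bs y\in L$ for all $\bs\in S$, which contradicts $\#S>N_M$.

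\medskip

\noindent\textit{Step 3.} By \eqref{count}, choose $M$ with $M^{-d}N_M\leqslant\kappa+\eta$. Take $r$ from Step 2 and put $c=2^{r+1}r$. By stationarity, the origin is $r$-aligned for $D_n$ with probability at most $\kappa+\eta$. By the ergodic theorem, $\max_{|\bh|\leqslant r}\|C_n(\bh)-C(\bh)\|\leqslant1/(2r)$ with probability tending to $1$. On this event, if $\ell_n\geqslant r$ and $\|u_n\|>c\Delta_n$, then for $|\bh|\leqslant r$,
\[
\|D_n(\bh)-C(\bh)u_n\|\leqslant2^r\Delta_n+\|u_n\|/(2r)<\|u_n\|/r .
\]
So the origin is $r$-aligned, and the proposition follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{upper}}
\noindent Let $s=\#I_1$. We have $\widehat\xi_K\to\xi_K$ for every $K$, and $\lambda_n\to0$, in probability. So, with probability tending to $1$, $\widehat J_s=I_1$ and the penalized criterion is smaller at $s$ than at every $i<s$. This gives the first claim.

On this event an error requires $\widehat\xi_{I_1}\geqslant\lambda_n$. Since $\widehat V_{12}=\widehat V_1(B^\top+u_n)$ and $\widehat\Pi_{I_1}\widehat V_1B^\top=B^\top$,
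\[
\widehat\xi_{I_1}=\|\widehat V_1(\mathrm{Id}-\widehat\Pi_{I_1}\widehat V_1)u_n\|\leqslant O_P(1)\,\|u_n\| .
\]
Also $\lambda_n/(\Delta_n+n^{-d/2})\to\infty$ in probability, because $2\beta<1$. Hence, for every $c>0$,
\[
P(\widehat I_n\neq I_1)\leqslant P\big(\|u_n\|>c(\Delta_n+n^{-d/2})\big)+o(1).
\]
Proposition \ref{prop} gives the second claim. If the error covariances are summable, the empirical mean of $\varepsilon$ is $O_P(n^{-d/2})$. With \eqref{var} this gives $u_n=O_P(n^{-d/2})$, and the last claim follows by letting $c\to\infty$.\hfill$\Box$

\subsection{Technical lemmas}
\begin{lemma}\label{patch}
Let $W$ be a strictly stationary field and $R\geqslant1$ an integer. There is a strictly stationary field $W^{[R]}$ with the same one-site law, whose restrictions to sets at distance greater than $2R$ are independent. For every $n$, the laws of $W$ and $W^{[R]}$ on $\I_n$ are within $dn/R$ in total variation.
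\end{lemma}
\noindent\textit{Proof.} Attach to each $\bj\in\Z^d$ a uniform label in $[0,1]$ and a copy $W^{\bj}$ of $W$, all independent. Let $J(\bi)$ be the site with the smallest label within distance $R$ of $\bi$, and put $W^{[R]}_\bi=W^{J(\bi)}_\bi$. Only the last assertion needs proof, and we may assume $n\leqslant R$. The map $J$ is constant on $\I_n$ if the smallest label in the union of the corresponding boxes lies in their intersection. This has probability $((2R+2-n)/(2R+n))^d\geqslant1-dn/R$.\hfill$\Box$

\medskip

\noindent For a compact set $K\subset\R^4$, let $K^\delta$ be its closed $\delta$-neighbourhood. Let $\Hc(K)$ be the infimum of $\sum_j(\mathrm{diam}\,E_j)^2$ over the countable covers $(E_j)$ of $K$. Open covers suffice, so $\Hc(K^\delta)\downarrow\Hc(K)$ as $\delta\downarrow0$, and $\Hc$ is upper semicontinuous for the Hausdorff distance.

\begin{lemma}\label{area}
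For all $\eta,v>0$ there is a $\delta>0$ with the following property. Let $f$ be a strictly stationary field in $\R^4$ with $\E\|f_\bo\|^2\leqslant v$, and let $w_l$ be its average over $\I_{2^l}$. Then, for every $k$,
\[
P\big(\Hc(\{w_0,\dots,w_k\}^\delta)>\eta\big)\leqslant\eta .
\]
\end{lemma}
\noindent\textit{Proof.} By scaling we take $v=1$.

\medskip

\noindent\textit{Step 1.} Let $\mathcal{M}$ be the set of laws of continuous processes $M$ in $\R^4$, with $M_0=0$, such that $M_t$ and $\|M_t\|^2-t$ are martingales. We show that $\Hc(M[0,t_0])=0$ almost surely, for every $t_0$.

On an extended space, $M=\int\sigma\,d\mathsf{B}$, where $\mathsf{B}$ is a Brownian motion and $\sigma$ is adapted with $\|\sigma\|=1$ (\cite{ks}, Theorem 3.4.2). For almost every $t$, Lebesgue differentiation gives $h^{-1}\int_t^{t+h}\E\|\sigma_u-\sigma_t\|^2du\to0$. For such $t$, the path $h^{-1/2}(M_{t+hu}-M_t)$, $0\leqslant u\leqslant1$, converges in law to $\sigma_t\mathsf{B}'$, with $\mathsf{B}'$ an independent Brownian motion. The Brownian range has zero two-dimensional Hausdorff measure (\cite{mp}, Chapter 4), and so do its linear images. The rescaled paths have suprema bounded in $L^4$, by the Burkholder--Davis--Gundy inequality. Upper semicontinuity therefore gives $h^{-1}\E\Hc(M[t,t+h])\to0$, boundedly in $t$. Cover $[0,t_0]$ by intervals of length $h$ and average over their offset:
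\[
\E\Hc(M[0,t_0])\leqslant O(h)+h^{-1}\int_0^{t_0}\E\Hc(M[t,t+h])\,dt\longrightarrow0 .
\]

\noindent\textit{Step 2.} On $\mathcal{M}$ we have $\E\|M_t-M_u\|^4=O((t-u)^2)$ uniformly, so $\mathcal{M}$ is tight and closed, hence compact. The probability of $\{\Hc(M[0,t_0]^\delta)\geqslant\eta\}$ is an upper semicontinuous function on $\mathcal{M}$. By Step 1 it decreases to $0$ as $\delta\downarrow0$, and by Dini's theorem it does so uniformly.

Now take a finite martingale sequence whose last term has second moment at most $1$. Realize it at integer times in a Brownian filtration, and interpolate by conditional expectations. Subtract the initial value, change time by the trace of the bracket, and continue afterwards with an independent Brownian motion divided by $2$. The resulting law is in $\mathcal{M}$. The total bracket has mean trace at most $1$, so the sequence lies in a translate of $M[0,t_0]$ with probability at least $1-1/t_0$. Thus the conclusion of the lemma holds uniformly for such martingales.

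\medskip

\noindent\textit{Step 3.} We compare the averages with a dyadic martingale, as in \cite{jkrw}. Let $H$ be uniform on $\I_{2^k}$ and independent of $f$. By stationarity, $f'=f_{\cdot-H}$ is independent of $H$. Let $w'_l$ be the average of $f'$ over the dyadic subcube of side $2^l$ containing $H$. Then $w'_k,\dots,w'_0$ is a martingale ending at $f_\bo$.

Moreover $w'_l$ is the average of $f$ over $\I_{2^l}-\bh_l$, where $|\bh_l|\leqslant2^l$ and $\bh_l$ is independent of $f$. Let $\mu$ be the trace of the spectral measure of $f$ on $[-\pi,\pi]^d$; its mass is at most $1$. Then
\[
\sum_l\E\|w_l-w'_l\|^2\leqslant\int\sum_l\min\Big(d\,2^l|\omega|,\frac{2\pi}{2^l|\omega|}\Big)^2d\mu(\omega)\leqslant c_d ,
\]
where $c_d$ depends only on $d$. Take $\delta_1$ from Step 2, for $\eta/2$. The number $N$ of indices with $\|w_l-w'_l\|>\delta_1/2$ has mean at most $4c_d/\delta_1^2$. For $\delta\leqslant\delta_1/2$,
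\[
\Hc(\{w_0,\dots,w_k\}^\delta)\leqslant\Hc(\{w'_0,\dots,w'_k\}^{\delta_1})+4\delta^2N .
\]
Markov's inequality concludes the proof for $\delta$ small enough.\hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}
\noindent We may assume $\kappa>0$. We build a stationary field which is independent of $X$ and yet is a combination of the covariates with probability $\kappa$. We then insert it at larger and larger scales. This diagonal scheme is classical (\cite{ow}, \cite{ryabko10}), and independent copies of a rotation are used in a similar way in \cite{ryabko17}.

\medskip

\noindent\textit{Step 1.} Let $y$ attain the maximum in \eqref{kappa}; after a shift, $y\in L_0$. The space $\mathcal{V}=\sum_\bs T^\bs L_0$ is finite-dimensional and shift invariant. Let $\mathcal{G}$ be the closure of $\{T^\bs:\bs\in\Z^d\}$ in the orthogonal group of $\mathcal{V}$, and $\mathcal{G}_0$ that of $\{T^\bs:\bs\in m\Z^d\}$. Let $g$ be Haar distributed on $\mathcal{G}$ and independent of $X$. It has the law of $g_0T^H$, with $g_0$ Haar on $\mathcal{G}_0$ and $H$ independent and uniform on $\I_m$. Since $g_0$ preserves $L_0$, we have $P(gy\in L_0)=\kappa$.

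Let $\Theta$ be the random point of the Euclidean space $\mathcal{V}$ whose coordinates in an orthonormal basis are the values taken by the basis variables. Thus $z=\langle z,\Theta\rangle$ almost surely for each $z\in\mathcal{V}$. Shifting $X$ by $\bs$ changes $\Theta$ into $T^{-\bs}\Theta$. By ergodicity, the orbit $\mathcal{G}\Theta$ is nonrandom. So $g^{-1}\Theta$ is uniform on a fixed compact orbit and independent of $X$. The field
\[
W_\bi=\langle T^\bi y,g^{-1}\Theta\rangle=\langle T^\bi gy,\Theta\rangle
\]
is therefore strictly stationary, bounded, centered and independent of $X$. We scale $y$ so that $|W_\bi|\leqslant1$. If $gy\in L_0$, then $gy=v_g^\top X_\bo$ with $v_g\neq0$, and $W_\bi=v_g^\top X_\bi$ for all $\bi$.

\medskip

\noindent\textit{Step 2.} Let $\varepsilon^{(0)}$ be i.i.d. uniform on $[-1,1]^q$, let $e_1$ be the first basis vector of $\R^q$, and let $n_0=1$. Suppose that $n_{k-1}$ and a bounded field $\varepsilon^{(k-1)}$ of finite range are given, and put $\sigma_k=2^{-k}n_{k-1}^{-d}$.

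Consider the errors $\varepsilon^{(k-1)}+\sigma_kWe_1$, the two terms being independent. Given $g$ with $gy\in L_0$, the data follow \eqref{mod} with errors $\varepsilon^{(k-1)}$ and matrix $B+\sigma_ke_1v_g^\top$, whose relevant set differs from $I_1$. By regularity and dominated convergence, there is an $n_k>n_{k-1}$ at which $P(\widetilde I_{n_k}\neq I_1)\geqslant\kappa-2^{-k}$. Put $R_k=2^kdn_k$ and
\[
\varepsilon^{(k)}=\varepsilon^{(k-1)}+\sigma_kW^{[R_k]}e_1,\qquad\varepsilon=\lim_k\varepsilon^{(k)},
\]
each new field being independent of $X$ and of the preceding ones.

Replacing $W$ by $W^{[R_k]}$ changes the law of the data on $\I_{n_k}$ by at most $2^{-k}$. The later terms translate each of the $n_k^d$ uniform variables by at most $2^{-k}n_k^{-d}$, which changes this law by at most $2^{-k}$ again. So $P(\widetilde I_{n_k}\neq I_1)\geqslant\kappa-3\cdot2^{-k}$ under $\varepsilon$.

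\medskip

\noindent\textit{Step 3.} Put $R_0=0$ and let $\mathrm{dist}(S,S')>2R_k$. Condition on everything except $\varepsilon^{(0)}$ on $S$. Since $\sum_{l>k}\sigma_l\leqslant2^{-k}$, the law of $(\varepsilon_S,\varepsilon_{S'})$ is within $2^{-k-1}\#S$ of that of $(\varepsilon^{(k)}_S,\varepsilon_{S'})$, which is a product law. Hence $\alpha(S,S')\leqslant2^{-k}\#S$, and \eqref{mix} follows by symmetry. The covariances of $\varepsilon$ tend to zero, so Assumption \ref{a2} holds by Remark \ref{rem}.\hfill$\Box$

\subsection{Proof of Theorem \ref{strong}}
\noindent Write $b$ for $B$. Since $p=1$, we have $\kappa>0$ exactly when $X$ is periodic, that is, when all frequencies are rational. So $(i)$ and the first half of $(ii)$ follow from Theorems \ref{upper} and \ref{lower}.

Each term $Z_\omega e^{\iota\omega\cdot\bi}$ is obtained from $X$ by a fixed finite linear filter. Hence $Z_\omega$ is observed for large $n$, and $|Z_\omega|$ is a positive constant by ergodicity.

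\bigskip

\noindent Proof of $(ii)$: Suppose that a strongly consistent rule exists.

\medskip

\noindent\textit{Step 1: reduction to random coefficients.} Fix an irrational $\omega\in\Omega$. Modulo rational frequencies, each element of $\Omega$ equals exactly one of $\omega$ and $-\omega$. So $X=\mathrm{Re}\,\zeta$, where $\zeta$ is twice the sum of the terms of the first kind. The field $\zeta$ is bounded, and $\zeta_{\bi+\bs}=e^{\iota\omega\cdot\bs}\zeta_\bi$ for $\bs$ in some $m\Z^d$. Up to factors of modulus one, the shifts of $\zeta$ form a finite set, which is nonrandom by ergodicity. Thus, given $X$, an independent copy $\zeta'$ equals $\zeta$ up to such a factor with positive probability.

Let $G$ be the constant field $\mathsf{N}_1+\iota\mathsf{N}_2$; here and below the $\mathsf{N}$'s are independent standard normal variables. Consider the finite or infinite sums of independent fields
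\[
\Gamma=\sum_k\sqrt{a_k}\,G^{[R_k]},\qquad\sum_ka_k<\infty,
\]
and call $a_k$ the \emph{weight} of the $k$-th term. With $\varepsilon^{(0)}$ i.i.d. uniform on $[-1,1]$, the errors $\mathrm{Re}(\Gamma\zeta')+\varepsilon^{(0)}$ have covariances tending to zero, so they satisfy Assumption \ref{a2}. The law of $\Gamma$ is invariant under factors of modulus one. Conditioning on the event above, we see that the rule is strongly consistent in the model
\begin{equation}\label{rc}
Y_\bi=\mathrm{Re}\big((b+\Gamma_\bi)\zeta_\bi\big)+\varepsilon^{(0)}_\bi
\end{equation}
for all real $b$ and all $\Gamma$.

A \emph{stage} is a triple $(\Gamma,n,\gamma)$, with $\Gamma$ a finite sum and $\gamma>0$. A stage $(\Gamma',n',\gamma')$ \emph{extends} it if $\Gamma'$ is $\Gamma$ plus finitely many new terms, $n'\geqslant n$, and $\gamma'+\sum_{\mathrm{new}}1/R_k\leqslant\gamma$. This relation is transitive. By Lemma \ref{patch}:
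\begin{itemize}
\item[$(*)$] if a finite or infinite chain of extensions adds total weight $a$, then the law of the resulting field on $\I_n$ is within $dn\gamma$ of that of $\Gamma+\sqrt a\,G$.
\end{itemize}

\noindent\textit{Step 2: forcing one false selection.} Fix a stage $(\Gamma_0,n_0,\gamma_0)$ and $r,\eta>0$. We find an extension $(\Gamma,n,\gamma)$ of added weight $r$ such that, for $b=0$, the rule selects nothing at all sizes in $[n_0,n]$ with probability at most $3\eta$.

For an extension $(\Gamma,n,\gamma)$ of added weight $t\leqslant r$ and for real $y$, let $u(y)$ be the probability of selecting nothing throughout $[n_0,n]$ when $b$ in \eqref{rc} is replaced by $\sqrt{r-t}\,\mathsf{N}+\iota y$. Raising $n$ lowers $u$. Put $Q_au(y)=\E u(y+\sqrt a\,\mathsf{N})$. Adding a term of weight $a\leqslant r-t$ and parameter $R$ changes $u$ into a function within $dn/R$ of $Q_au$.

By consistency for $b\neq0$, raising $n$ alone gives an extension $\mathfrak{a}_1$ with $u(0)<\eta$. This $u$ is Lipschitz, because of the uniform noise; let $\Lambda$ be a Lipschitz constant. Call an extension \emph{good} if
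\[
t<r\quad\textrm{and}\quad\sup_y\big(u(y)-\Lambda|y|\big)<\eta .
\]
Then $\mathfrak{a}_1$ is good, and raising $n$ or lowering $\gamma$ preserves goodness. For a good $\mathfrak{a}$, let $\bar t(\mathfrak{a})$ be the supremum of $t$ over its good extensions. Since $\E|y+\sqrt a\,\mathsf{N}|\leqslant|y|+\sqrt a$, we have $\bar t(\mathfrak{a})>t(\mathfrak{a})$.

We claim that $\bar t(\mathfrak{a}_1)=r$. Suppose not. Choose successive good extensions $\mathfrak{a}_k$, with weights $t_k$ and functions $u_k$, such that
\[
t_{k+1}-t_k\geqslant\tfrac12\big(\bar t(\mathfrak{a}_k)-t_k\big),\qquad n_k\to\infty,\qquad n_k\gamma_k\to0 .
\]
Then $t_k\uparrow t_\infty<r$. With $h_k=t_\infty-t_k>0$, we have
\begin{equation}\label{greedy}
\bar t(\mathfrak{a}_k)\leqslant t_k+2h_k .
\end{equation}
The rule is consistent for the limit field and $b=\sqrt{r-t_\infty}\,\mathsf{N}$, which is almost surely nonzero. By $(*)$ this gives $Q_{h_k}u_k(0)\to0$. Hence $v^{-1}\int_{-v}^vu_k\to0$, where $v=\sqrt{3h_k}$.

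Choose $\eta_k\in[\eta/2,\eta)$ such that $\psi(y)=\eta_k+\Lambda|y|-u_k(y)\geqslant0$ for all $y$. For large $k$, the integral of $\psi$ over each of $[0,v]$ and $[-v,0]$ is at least $\eta v/4$. If $|y'|\leqslant v$ and $yy'\geqslant0$, then $(y-y')^2\leqslant y^2+v^2$. With $\phi$ the standard normal density, it follows that $Q_{v^2}\psi(y)\geqslant\eta\,\phi(y/v)/8$. On the other hand,
\[
\E|y+v\mathsf{N}|-|y|=2v\,\E(\mathsf{N}-|y|/v)_+\leqslant2v\,\phi(y/v).
\]
Therefore, for large $k$ and all $y$,
\[
Q_{v^2}u_k(y)\leqslant\eta_k+\Lambda|y|+(2\Lambda v-\eta/8)\,\phi(y/v)\leqslant\eta_k+\Lambda|y| .
\]
For large $k$ we also have $t_k+3h_k<r$. Adding to $\mathfrak{a}_k$ a term of weight $3h_k$ with $R$ large thus gives a good extension, contrary to \eqref{greedy}. This proves the claim.

Now take a good extension with $\Lambda\sqrt{r-t}\leqslant\eta$, and add a term of weight $r-t$ with $R$ large. The probability in question is at most $Q_{r-t}u(0)+\eta\leqslant3\eta$.

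\medskip

\noindent\textit{Step 3.} Apply Step 2 successively with $r=\eta=2^{-j}$, $j\geqslant1$. Before the $j$-th application raise $n$ to at least $j$, and after it lower $\gamma$ so that $dn\gamma\leqslant2^{-j}$. The total weight is finite. Take the limit field and $b=0$. By $(*)$, the rule selects the covariate at some size $n\geqslant j$ with probability at least $1-4\cdot2^{-j}$. So it errs infinitely often almost surely, which contradicts Step 1.

\bigskip

\noindent Proof of $(iii)$: Let $\chi_\bi\in\mathbb{C}^2$ have coordinates $(Z_{\omega_r}e^{\iota\omega_r\cdot\bi})^{-1}$, $r=1,2$. As the $|Z_{\omega_r}|$ are constant, $\chi$ is a finite linear filter of $X$. Let $U_k$ and $w_k$ be the averages over $\I_{2^k}$ of $\chi_\bi Y_\bi$ and of the stationary field $\chi_\bi\varepsilon_\bi$. With $\one=(1,1)$,
\begin{equation}\label{uk}
\|U_k-b\one-w_k\|\leqslant c_0|b|2^{-k},
\end{equation}
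where $c_0$ depends only on the law of $X$. By Assumption \ref{a2} and the ergodic theorem, $w_k\to0$ almost surely.

Shifting $X$ alone shows that the law of the sequence $(w_k)$ is invariant under coordinatewise multiplication by $(e^{\iota\omega_1\cdot\bs},e^{\iota\omega_2\cdot\bs})$. It is then invariant under the closed subgroup of the two-dimensional torus that these points generate. The characters $z_1z_2$ and $z_1\bar z_2$ have infinite image on this subgroup, so they are nontrivial on its identity component. This component is a circle or the whole torus. In both cases it contains a circle
\[
O_\theta=\mathrm{diag}(e^{\iota m_1\theta},e^{\iota m_2\theta}),\qquad m_1,m_2\in\Z,\quad|m_1|\neq|m_2| .
\]

Let $\nu$ be the uniform law on $\R/2\pi\Z$, and for $j\geqslant1$ let $\Sigma_j=\{\rho\one:\rho\in\R,\ 1/j\leqslant|\rho|\leqslant j\}$. We choose $\delta_j>0$ below. Take $k_j\geqslant j$ so large that $U_{k_j}$ is observable and $c_0j2^{-k_j}\leqslant\delta_j$. Put
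\[
A_{j,k}=\{\theta:\ \mathrm{dist}(U_l,O_\theta\Sigma_j)<\delta_j\textrm{ for some }k_j\leqslant l\leqslant k\}.
\]
Say that \emph{alarm $j$ rings} at time $k$ if $0\in A_{j,k}$ and $\nu(A_{j,k})\leqslant2^{-j}$. For $2^k\leqslant n<2^{k+1}$, our rule selects the covariate if and only if some alarm $j$ with $j\|U_k\|\geqslant1$ has rung by time $k$.

\medskip

\noindent\textit{The case $b=0$.} Here $U_k=w_k$. Alarm $j$ rings for the sequence $(O_{-h}U_k)$ only if $h$ lies in the union of those $A_{j,k}$ whose measure is at most $2^{-j}$. This union is increasing, so its measure is at most $2^{-j}$. By invariance, alarm $j$ ever rings with probability at most $2^{-j}$. So almost surely only finitely many alarms ring. Since $U_k\to0$, the rule eventually selects nothing.

\medskip

\noindent\textit{The case $b\neq0$.} Let $j$ be so large that $b\one\in\Sigma_j$ and $\E\|\chi_\bo\varepsilon_\bo\|^2\leqslant j$. Put $K=\{w_0,\dots,w_k\}^{2\delta_j}$ and
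\[
F_b(h,\theta,\rho)=O_h(\rho\,O_\theta\one-b\one).
\]
Use \eqref{uk}, replace $(w_l)$ by $(O_{-h}w_l)$, and integrate over $h$. This gives
\begin{equation}\label{hit}
\E\,\nu(A_{j,k})\leqslant\E\,(\nu\otimes\nu)\big\{(h,\theta):\ F_b(h,\theta,\rho)\in K\textrm{ for some }\rho\one\in\Sigma_j\big\}.
\end{equation}
After multiplication by $O_{-h-\theta}$, the vectors $\partial_\rho F_b$, $\partial_\theta F_b$ and $(\partial_\theta-\partial_h)F_b$ become
\[
(1,1),\qquad\iota\rho\,(m_1,m_2),\qquad\iota b\,(m_1e^{-\iota m_1\theta},m_2e^{-\iota m_2\theta}).
\]
Their real parts show that, for $\rho\neq0$, they are independent over $\R$ unless $m_1\sin m_1\theta=m_2\sin m_2\theta$. Since $|m_1|\neq|m_2|$, this equation has finitely many solutions. Remove an open set of $\theta$'s of measure at most $4^{-j}$ containing them.

We have $F_b(h,\theta,\rho)=bF_1(h,\theta,\rho/b)$ with $j^{-2}\leqslant|\rho/b|\leqslant j^2$. On the remaining compact set of arguments $F_1$ is an immersion, so this set has a finite cover by pieces on which $F_1$ is bi-Lipschitz. Hence the pairs $(h,\theta)$ that remain and lead into a given set of diameter $D$ have measure at most $c_jD^2$, where $c_j$ depends only on $j$, $m_1$ and $m_2$. By \eqref{hit},
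\[
\E\,\nu(A_{j,k})\leqslant4^{-j}+\E\min\big(1,c_j\Hc(K)\big).
\]
By Lemma \ref{area} with $v=j$, we can choose $\delta_j$ so that the last term is at most $4^{-j}$ for all $k$. This choice depends neither on $b$ nor on the error law.

By Markov's inequality, $\nu(\bigcup_kA_{j,k})>2^{-j}$ has probability at most $2^{1-j}$. Also $0\in A_{j,k}$ for large $k$, because $U_k\to b\one\in\Sigma_j$. By the Borel--Cantelli lemma, almost surely all but finitely many alarms ring. Since $\|U_k\|\to\sqrt2\,|b|>0$, the rule eventually always selects the covariate.\hfill$\Box$

\end{document}
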